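\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lr}{(\mathcal{L}-r)}
\newcommand{\lm}{\underline{m}}
\newcommand{\um}{\overline{m}}
\newcommand{\ld}{\underline{d}}
\newcommand{\ud}{\overline{d}}
\newcommand{\tM}{\tilde{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stochastic Switching Games: a Short Proof and a Correction of the Verification Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the verification theorem of Li and Ludkovski for two-player switching games driven by a one-dimensional diffusion, whose coefficients we take continuous and nondegenerate. The theorem asserts that, under single-crossing and no-preemption hypotheses, thresholds solving a smooth-pasting system form a Nash equilibrium. We give a short proof, based on one payoff identity and one convexity argument, in which no optimal stopping problem is solved. For thresholds that increase with the regime it yields the theorem with fewer hypotheses. For arbitrary thresholds the theorem as printed is false, as a three-regime example shows. The same proof then gives the exact statement: under the original hypotheses, the thresholds form an equilibrium if and only if explicit inequalities hold on certain intervals, all of which are empty in the increasing case.
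\end{abstract}

\section{Introduction}

Firms that compete for a market often do so through occasional lumpy investments, timed according to a fluctuating economic factor. Li and Ludkovski \cite{LL} model this as a \emph{switching game}. One player pushes a discrete regime $M$ up, the other pushes it down, and both watch a diffusion $X$. Their main result \cite[Theorem~3.4]{LL} reduces the search for an equilibrium to finitely many equations for switching thresholds.

The proof in \cite[Appendix~B]{LL}, the only one we know, has three stages. The candidate payoff in each regime is identified with the value of a constrained stopping problem, which is solved by smallest concave majorants. Variational inequalities are then read off. Finally, payoffs are compared by induction over the rounds of the game. We work instead with the cost of a mistake, and need only two facts:
\begin{itemize}
\item a deviation changes the payoff by an explicit amount for each instant of delay and for each premature switch;
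\item the loss from a premature switch has a double zero at the player's own threshold, so its sign can be read from its convexity.
\end{itemize}
We use no result of \cite{LL} and no theory of optimal stopping. The sign restrictions on the coefficients and the linear growth assumption made there are not needed.

The printed theorem cannot be proved in full, because it can fail when a player makes two switches at once (Section~\ref{sec:case}). Theorem~\ref{thm:main} therefore keeps its hypotheses and determines exactly when its conclusion holds. No extra condition is needed if each player's thresholds increase with the regime, as they do in Cases I--III of \cite[Table~2]{LL}.

Our tools are classical. The change of variables that turns the sign of $\Lr u$ into convexity goes back to Dynkin and was developed by Dayanik and Karatzas \cite{DK}. De Angelis, Ferrari and Moriarty \cite{DFM} combined it with a single sign change to construct threshold equilibria of stopping games, and our convexity argument is a direct version of their tangent picture. Martingale verification for nonzero-sum impulse games is carried out in \cite{ABCCV}, which \cite{LL} follows. For one-player stopping, Arkin and Slastnikov \cite{AS} give necessary and sufficient conditions for a threshold to be optimal, with examples where smooth pasting is not enough. Our necessity argument is the same local deviation as theirs.

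\section{Problem Formulation}\label{sec:PF}

We recall the model of \cite{LL}. The factor solves $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t$ on an interval $\D=(\ld,\ud)$ with natural boundaries. Its generator is $\mathcal L$ and the discount rate is $r>0$. Let $F$ and $G$ be the positive increasing and decreasing solutions of $\Lr u=0$. As in \cite{DFM}, we take $\mu$ and $\sigma>0$ to be continuous. This ensures that $F,G\in C^2$, which \cite{LL} uses throughout, and that $(F/G)'>0$.

\subsection{Admissible Strategies}
The regime takes values in $\M=\{\lm,\dots,\um\}$. We write $i$ for a player and $j$ for her rival. A switch by player $i$ moves the regime from $m$ to
\[
m':=m+1\quad(i=1),\qquad m':=m-1\quad(i=2),
\]
and costs her $K^i_m(X_t)\ge0$. Statements involving $m'$ concern only those $m$ with $m'\in\M$.

In round $n$ each player names a stopping time, which may depend on the earlier switches and may not precede them. The player with the earlier time acts, and Player~1 wins ties. Let $\sigma_n$ be the time of the $n$-th switch, $P_n$ its author and $\tM_n$ the resulting regime. Let $M_t$ be the regime after all switches made up to and including time $t$. A profile is \emph{admissible} if the regime stays in $\M$ and $\sigma_n\to\infty$. Since the history is determined by the path of $X$, each $\sigma_n$ is a stopping time of its filtration.

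\subsection{Game Payoffs and Nash Equilibrium}
Player $i$ earns at rate $\pi^i_m(X_t)$ in regime $m$. The static payoffs $D^i_m(x):=\E_x\int_0^\infty e^{-rt}\pi^i_m(X_t)\,dt$ are assumed to converge absolutely. Her discounted cashflow up to time $t$ is
\[
Y^i_t:=\int_0^te^{-rs}\pi^i_{M_s}(X_s)\,ds-\sum_{n:\,\sigma_n\le t,\;P_n=i}e^{-r\sigma_n}K^i_{\tM_{n-1}}(X_{\sigma_n}),
\]
and her payoff from the initial state $(x,m)$ is $J^i_m(x):=\E\,Y^i_\infty\in[-\infty,\infty)$. An admissible profile is a \emph{Nash equilibrium} if no admissible unilateral deviation raises the deviator's payoff, from any initial state.

\section{Verifying an Equilibrium}

\subsection{Threshold-type Strategies}
Under the profile $(\bm s^1,\bm s^2)$, player $i$ switches out of regime $m$ as soon as $X\in\Gamma^i_m$, where
\[
\Gamma^1_m:=[s^1_m,\ud),\qquad \Gamma^2_m:=(\ld,s^2_m].
\]
Here $s^1_{\um}=\ud$ and $s^2_{\lm}=\ld$, so that $\Gamma^1_{\um}=\Gamma^2_{\lm}=\emptyset$, and all other thresholds lie in $\D$. As in \cite[Section~3.1 and Theorem~3.4]{LL}, we require
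\begin{equation}\label{eq:adm}
s^2_m<s^1_m\qquad\text{and}\qquad s^2_{m+1}<s^1_m .
\end{equation}
The profile is then admissible, since undoing a switch between $m$ and $m+1$ requires $X$ to cross $[s^2_{m+1},s^1_m]$. We call the thresholds \emph{ordered} if $s^i_m\le s^i_{m+1}$ for both $i$ and all $m<\um$.

Given constants $\omega^i_m,\nu^i_m$, the candidate payoffs are
\begin{equation}\label{eq:V}
V^i_m:=\begin{cases}
V^i_{m'}-K^i_m&\text{on }\Gamma^i_m,\\
V^i_{2m-m'}&\text{on }\Gamma^j_m,\\
D^i_m+\omega^i_mF+\nu^i_mG&\text{on }(s^2_m,s^1_m),
\end{cases}
\end{equation}
where $2m-m'$ is the regime to which the rival switches. The recursion terminates by \eqref{eq:adm}. Put
\[
h^i_m:=D^i_{m'}-D^i_m-K^i_m,\qquad g^i_m:=\Lr h^i_m .
\]
The following are hypotheses of \cite[Theorem~3.4]{LL}.
\begin{itemize}
\item[(H1)] \emph{Single crossing.} Each $h^i_m$ is $C^2$, is $o(G)$ at $\ld$ and is $o(F)$ at $\ud$. The function $g^1_m$ is strictly positive to the left of some point of $\D$ and strictly negative to its right. The same holds for $-g^2_m$.
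\item[(H2)] \emph{No preemption.} For $\lm<m<\um$, we have $V^i_m\ge V^i_{m'}-K^i_m$ at the rival's threshold $s^j_m$.
\item[(H3)] \emph{Smooth pasting.} The function $\omega^i_mF+\nu^i_mG$ equals $V^i_m-D^i_m$ at each of $s^1_m,s^2_m$ that lies in $\D$. At $s^i_m$ it has the same derivative as $V^i_{m'}-D^i_m-K^i_m$. Also $\omega^i_{\um}=\nu^i_{\lm}=0$.
\end{itemize}
Condition (H3) is the system (44)--(45) of \cite{LL}, which arises by solving the two matching conditions for $\omega,\nu$ and substituting into the derivative condition.\footnote{We correct three misprints. Equation (15) of \cite{LL} should read $W(x_1,x_2)=F'(x_1)G(x_2)-F(x_2)G'(x_1)$. The arguments of $\mathcal W$ are interchanged in Player~2's first equation of (44). In (45), $V^2_{\um+1}$ stands for $V^2_{\um-1}$.} The printed theorem also assumes linear growth of $D^i_m$, finiteness of $\E_x\int_0^\infty e^{-rt}|g^i_m(X_t)|\,dt$, and $\omega^1_m,\nu^2_m\ge0\ge\omega^2_m,\nu^1_m$. We use none of these.

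\subsection{Building Blocks}
A player can deviate by switching early or by switching late. The two effects are measured by
\[
u^i_m:=V^i_m-V^i_{m'}+K^i_m\qquad\text{and}\qquad f^i_m:=\one_{\Gamma^i_m}\,(g^i_m+f^i_{m'}),
\]
where $f^1_{\um}=f^2_{\lm}:=0$. Thus $f^i_m$ sums the $g^i$'s over the switches that player $i$ is due to make at once. By \eqref{eq:V},
\begin{equation}\label{eq:u}
u^i_m=0\ \text{ on }\Gamma^i_m,\qquad u^i_m=K^i_m\ge0\ \text{ on }\Gamma^j_{m'}.
\end{equation}
The second identity holds because on $\Gamma^j_{m'}$ the rival undoes the switch immediately.

\begin{pro}[Payoff identity]\label{pro:id}
Assume (H1) and (H3). Let player $i$ use any strategy admissible against $\bm s^j$, starting from $(x,m)$, and set
\[
Z_t:=\int_0^te^{-rs}f^i_{M_s}(X_s)\,ds-\sum_{n:\,\sigma_n\le t,\;P_n=i}e^{-r\sigma_n}u^i_{\tM_{n-1}}(X_{\sigma_n}).
\]
Then $J^i_m(x)=V^i_m(x)+\lim_\ell\E Z_{T_\ell}$ for some bounded stopping times $T_\ell\uparrow\infty$.
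\end{pro}

It remains to find the signs of $f$ and $u$. The hypotheses determine them, off the rival's region, as soon as they are known on the intervals
\[
E^i_m:=\{x\in\Gamma^i_{m'}\setminus\Gamma^j_m:\ g^i_m(x)>0\}.
\]

\begin{pro}[Signs]\label{pro:sign}
Assume (H1)--(H3) and fix $i$.
\begin{itemize}
\item[(i)] If $\Gamma^i_{m'}\subseteq\Gamma^i_m$, then $E^i_m=\emptyset$.
\item[(ii)] If $f^i_m\le0\le u^i_m$ on $E^i_m$ for all $m$, then $f^i_m\le0\le u^i_m$ on $\D\setminus\Gamma^j_m$ for all $m$.
\end{itemize}
\end{pro}

Both propositions are proved in Appendix~\ref{ap:blocks}.

\subsection{Verification Theorem}

\begin{thm}[Verification Theorem]\label{thm:main}
In the setting of Section~\ref{sec:PF}, assume \eqref{eq:adm} and (H1)--(H3).
\begin{itemize}
\item[(a)] The payoffs of the profile $(\bm s^1,\bm s^2)$ are the functions $V^i_m$.
\item[(b)] The profile is a Markov Nash equilibrium if and only if, for all $i$ and $m$,
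\begin{align}
f^i_m\le0\le u^i_m&\quad\text{on }E^i_m,\tag{C1}\label{C1}\\
0\le u^1_m&\quad\text{on }\Gamma^2_m\setminus\Gamma^2_{m+1}.\tag{C2}\label{C2}
\end{align}
\item[(c)] If the thresholds are ordered, all these sets are empty, so the profile is a Markov Nash equilibrium. In this case (H2) need not be assumed.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{ap:main}. It treats one player at a time, so it also gives the corresponding form of the best-response statement \cite[Corollary~3.5]{LL}.

\begin{remark}\label{rem:tacit}
The proof in \cite{LL} uses two properties that are not among the listed hypotheses. First, it applies single crossing to the actual gain $V^i_{m'}-D^i_m-K^i_m$, that is, to $g^i_m+f^i_{m'}$ instead of $g^i_m$. Second, it uses the inequality in (H2) on the whole of $\Gamma^j_m$. If both are assumed, the profile is an equilibrium whether or not the thresholds are ordered. Indeed, the second property contains \eqref{C2}, and the first implies \eqref{C1}, as shown at the end of Appendix~\ref{ap:sign}.
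\end{remark}

\section{Case Study: Unordered Thresholds}\label{sec:case}

We give a game that satisfies every hypothesis of \cite[Theorem~3.4]{LL} and violates its conclusion. The profit ladders are constant in $x$ and monotone in $m$, and the costs are positive and monotone in $x$.

Let $dX=\sqrt2\,dW$ on $\mathbb R$ and $r=1$, so that $F=e^x$ and $G=e^{-x}$. Take $\M=\{0,1,2\}$ and
\begin{gather*}
s^1_0=4,\qquad s^1_1=2,\qquad s^2_1=s^2_2=0,\\
h^1_0=4\tanh(x-11),\qquad h^1_1=5\tanh(x-1),\qquad h^2_1=h^2_2=5-2e^{x/2}.
\end{gather*}
Since $\Lr\tanh=-(3-2\tanh^2)\tanh$ and $g^2_m=\frac32e^{x/2}-5$, condition (H1) holds, as does the integrability of the $g^i_m$.

The function $pe^x+qe^{-x}$ is tangent to a function $h$ at $b$ exactly when
\[
p=\tfrac12e^{-b}(h+h')(b),\qquad q=\tfrac12e^{b}(h-h')(b).
\]
Let $(p_0,q_0)\approx(0.0094,\,25.28)$ be this pair for $H:=h^1_0+h^1_1$ at $4$. Let $(p_1,q_1)\approx(0.400,\,6.311)$ be the pair for $h^1_1$ at $2$. The tangent to $h^2_m$ at $0$ is $S(x):=e^x+2e^{-x}$. Define the coefficients and the profit rates $\pi^i_m=D^i_m$ by
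\[
\begin{array}{c|ccc|ccc}
m&\omega^1_m&\nu^1_m&\pi^1_m&\omega^2_m&\nu^2_m&\pi^2_m\\\hline
0&p_0&0&0&-2&0&2S(4)\\
1&p_1&q_1-q_0&p_0+q_0-p_1-q_1&-1&2&S(2)\\
2&0&-q_0&p_0+q_0&0&4&0
\end{array}
\]
and put $K^i_m:=\pi^i_{m'}-\pi^i_m-h^i_m$. The ladder steps are about $18.6$ and $6.7$ for Player~1, and $7.7$ and $101.6$ for Player~2. All exceed $5\ge\sup h^i_m$, so the costs are positive. The coefficients have the signs required in \cite{LL}.

The tangencies give matching and smooth pasting at each player's own thresholds. At $s^1_0=4$ the relevant function is $H$, because Player~1 passes directly to regime $2$. At the rival's thresholds, the three expressions $\pi^1_m+\omega^1_mF+\nu^1_mG$ all equal $p_0$ at $x=0$. For Player~2, the expressions for $m=1,2$ agree at $x=2$, and those for $m=0,2$ agree at $x=4$. Hence (H3) holds. So does (H2), since $u^1_1(0)=K^1_1(0)>0$ and $u^2_1(2)=S(2)-h^2_1(2)>0$.

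However, $10\in E^1_0=[2,11)$ and $f^1_0(10)\approx5.605-5.000>0$, so \eqref{C1} fails. A profitable deviation can also be checked directly. On $[4,\infty)$ we have $V^1_0=H-q_0G$. Starting from $(x,m)=(10,0)$, let Player~1 wait until $X$ leaves $(9,11)$ and then return to her thresholds. She gains
\[
\frac{H(9)+H(11)}{2\cosh1}-H(10)\approx1.991-1.954>0 .
\]
The profile is therefore not an equilibrium. The cause is that $g^1_0$ and $g^1_1$ each change sign once, while their sum does not. The example involves no ties, and we make no claim about whether \eqref{C2} can fail on its own.

\section{Conclusion}

The gap $u^i_m$ also explains a numerical finding of \cite[Section~5.1]{LL}, where adding outer regimes leaves the inner thresholds unchanged. For ordered thresholds, \eqref{eq:u} and \eqref{eq:ode} below show that $u^1_m$ solves $\Lr u=-g^1_m$ on $(s^2_{m+1},s^1_m)$. It equals $K^1_m$ at the left end and has a double zero at the right end. The mirror statement holds for $u^2_{m+1}$ on the same interval. Thus the pair $(s^2_{m+1},s^1_m)$ satisfies two equations involving only the regimes $m$ and $m+1$. Unordered thresholds couple these pairs, and a numerical solution of that kind should be tested against \eqref{C1}--\eqref{C2}.

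\appendix

\section{Proofs of the Building Blocks}\label{ap:blocks}

Neither proof uses the rule for ties. By the reflection $(x,m)\mapsto(-x,-m)$ we may therefore take $i=1$. We drop the superscript and write $a_m:=s^2_m$ and $b_m:=s^1_m$. Define, downwards in $m$,
\[
w_m:=\omega_mF+\nu_mG\ \text{ on }(\ld,b_m),\qquad w_m:=w_{m+1}+h_m\ \text{ on }[b_m,\ud).
\]
Since $b_m>a_{m+1}$, induction and (H3) show that $w_m$ is $C^1$ and piecewise $C^2$, with
\begin{equation}\label{eq:w}
V_m=D_m+w_m\ \text{ on }\D\cap[a_m,\ud),\qquad \Lr w_m=f_m\ \text{ off the thresholds}.
\end{equation}

\subsection{Proof of Proposition~\ref{pro:id}}
For each regime $k$, the process
\[
N^k_t:=e^{-rt}(D_k+w_k)(X_t)+\int_0^te^{-rs}(\pi_k-f_k)(X_s)\,ds
\]
is a local martingale. The terms in $D_k$ and $\pi_k$ form a martingale by the Markov property, and It\^o's formula handles the rest. Hence $N_t:=\sum_k\int_0^t\one_{\{M_{s-}=k\}}\,dN^k_s$ is a local martingale. We claim that
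\begin{equation}\label{eq:path}
Y_t+e^{-rt}V_{M_t}(X_t)=V_m(x)+Z_t+N_t .
\end{equation}
Player~2's strategy keeps $X_t\ge a_{M_t}$, so between switches both sides have the same increments by \eqref{eq:w}. A switch by Player~2 changes neither side, by \eqref{eq:V}. A switch by Player~1 out of regime $k$ changes both by $-e^{-rt}u_k(X_t)$. This proves \eqref{eq:path}.

Let $T_\ell\uparrow\infty$ be bounded stopping times that localize $N$, and take expectations in \eqref{eq:path} at $T_\ell$. Then $\E Y_{T_\ell}\to J_m(x)$, by dominated convergence for the profits and monotone convergence for the costs. It remains to show that the term in $V$ vanishes in the limit.

Near $\ud$ we have $w_k=\nu_{\um}G+h_k+\dots+h_{\um-1}$, and near $\ld$ we have $w_{\lm}=\omega_{\lm}F$. So by (H1), for each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $|w_k|\le\varepsilon F+C_\varepsilon$ on $\D\cap[a_k,\ud)$ for all $k$. The process $e^{-rt}F(X_t)$ is a positive local martingale, hence a supermartingale. With $T=T_\ell$, the strong Markov property gives
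\[
\E\,e^{-rT}|V_{M_T}(X_T)|\le\sum_k\E\int_T^\infty e^{-rs}|\pi_k(X_s)|\,ds+\varepsilon F(x)+C_\varepsilon\E\,e^{-rT}.
\]
Let $\ell\to\infty$ and then $\varepsilon\to0$. \qed

\subsection{Proof of Proposition~\ref{pro:sign}}\label{ap:sign}
With $y=F/G$, differentiation gives $\Lr\big(G\cdot\phi(y)\big)=\frac12\sigma^2G\,(y')^2\phi''(y)$. Call a function $u$ \emph{convex} or \emph{concave} if $u/G$ is so as a function of $y$. For $u$ that is $C^1$ and piecewise $C^2$, this is decided by the sign of $\Lr u$.

Fix $m<\um$ and let $\xi$ be the point where $g_m$ changes sign. Put
\[
u:=u_m,\qquad b:=b_m,\qquad c:=a_m\vee a_{m+1}<b,\qquad z:=\xi\wedge b_{m+1},
\]
so that $E_m=[z,\xi)\cap(a_m,\ud)$. On $[c,\ud)$ we have $u=w_m-w_{m+1}-h_m$. Therefore
\begin{equation}\label{eq:ode}
\Lr u=-(g_m+f_{m+1})\ \text{ on }(c,b),\qquad u(b)=u'(b)=0,\qquad u(c)\ge0 .
\end{equation}
The last inequality is \eqref{eq:u} if $c=a_{m+1}$, and (H2) otherwise.

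To the left of $z$ we have $g_m>0=f_{m+1}$, so $u$ is strictly concave on $(c,b\wedge z)$. If $b\le z$, then $u$ lies strictly below its tangent at $b$, which is zero. This contradicts $u(c)\ge0$. Hence $z<b$. If $b\le b_{m+1}$, this forces $z=\xi$ and $E_m=\emptyset$, which proves (i).

For (ii) we induct downwards from $f_{\um}=0$, and suppose that $f_{m+1}\le0$. Then $f_m$ vanishes to the left of $b$, and is nonpositive on $[\xi,\ud)$ and on $[b,\xi)\subseteq E_m$. So $f_m\le0$. By \eqref{eq:u}, it remains to show that $u(x)\ge0$ for $x\in(c,b)$. There are three cases.
\begin{itemize}
\item If $x\ge\xi$, then $u$ is convex on $[x,b]$, so it lies above its zero tangent at $b$.
\item If $z\le x<\xi$, then $x\in E_m$.
\item If $x<z$, then $u$ is concave on $[c,z]$. It is nonnegative at $c$ and, by the first two cases, at $z$. \qed
\end{itemize}

For Remark~\ref{rem:tacit}, suppose that $g_m+f_{m+1}$ is itself positive to the left of some point and nonpositive to its right. Take both $z$ and $\xi$ to be that point. The same argument gives $z<b$, hence $f_m\le0$, and the middle case disappears. So \eqref{C1} holds.

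\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

(a) A player who follows her thresholds waits only where $f=0$ and switches only where $u=0$. Thus $Z\equiv0$, and Proposition~\ref{pro:id} gives $J^i_m=V^i_m$.

(b) Assume \eqref{C1} and \eqref{C2}. By Proposition~\ref{pro:sign}, $f^i_m\le0\le u^i_m$ off $\Gamma^j_m$. No time is spent in $\Gamma^j_m$ while the regime is $m$. Player~2 cannot switch in $\Gamma^1_m$, since she loses ties. Player~1 can switch in $\Gamma^2_m$, but there $u^1_m\ge0$ by \eqref{eq:u} and \eqref{C2}. Hence $Z\le0$ for every deviation, and $J^i_m\le V^i_m$.

Conversely, suppose that $u^i_m(x)<0$ at a point of one of the sets in \eqref{C1}--\eqref{C2}. Starting from $(x,m)$, player $i$ can switch at once and then follow her thresholds. This gives $Z\equiv-u^i_m(x)>0$.

Suppose instead that $f^i_m>0$ at a point of $E^i_m$. The function $f^1_m$ is right-continuous and $f^2_m$ is left-continuous, so $f^i_m>0$ on an open interval disjoint from $\Gamma^j_m$. Starting in that interval, player $i$ can wait until $X$ leaves it and then follow her thresholds. Now $Z$ is nondecreasing, and positive for $t>0$. In both cases Proposition~\ref{pro:id} shows that the deviation is profitable.

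(c) Ordering means that $\Gamma^i_{m'}\subseteq\Gamma^i_m$ and $\Gamma^j_m\subseteq\Gamma^j_{m'}$. The second inclusion gives (H2) by \eqref{eq:u}, and makes the set in \eqref{C2} empty. The first makes the sets in \eqref{C1} empty, by Proposition~\ref{pro:sign}(i). \qed

\begin{thebibliography}{9}
\bibitem{ABCCV} R.~A\"id, M.~Basei, G.~Callegaro, L.~Campi and T.~Vargiolu, \emph{Nonzero-sum stochastic differential games with impulse controls: a verification theorem with applications}, Math. Oper. Res. 45 (2020), 205--232.
\bibitem{AS} V.~I. Arkin and A.~D. Slastnikov, \emph{Threshold strategies in optimal stopping problem for diffusion processes and free-boundary problem}, arXiv:1306.1080, 2013.
\bibitem{DK} S.~Dayanik and I.~Karatzas, \emph{On the optimal stopping problem for one-dimensional diffusions}, Stochastic Process. Appl. 107 (2003), 173--212.
\bibitem{DFM} T.~De Angelis, G.~Ferrari and J.~Moriarty, \emph{Nash equilibria of threshold type for two-player nonzero-sum games of stopping}, Ann. Appl. Probab. 28 (2018), 112--147.
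\bibitem{LL} L.~Li and M.~Ludkovski, \emph{Stochastic switching games}, arXiv:1807.03893, 2018.
\end{thebibliography}

\end{document}
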